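\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{The Price of Permanent Purging in Sparse Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ma2016} stabilize sparse online learning by purging features from the active set permanently, and they state an $O(\sqrt T)$ regret bound. We give an example on which the constant-gravity version of their algorithm has linear regret, and we determine the best regret exponent available to any learner whose purges are permanent. Suppose that the samples are i.i.d.\ with bounded features, that the comparator is bounded and $s$-sparse, and that at most $k$ features are active at a time, where $2\le s\le k$. Put $m=\lfloor (k-1)/(s-1)\rfloor$. In sufficiently high dimension, up to logarithmic factors and constants depending on $k$ and $s$, the minimax regret is $T^{1/(2-2^{-m-1})}$ for the hinge loss and $T^{1/(m+2)}$ for well-specified, unpenalized logistic regression. For $k=s$ these rates are $T^{4/7}$ and $T^{1/3}$. The exponents fall to $1/2$ and $0$ if features may return freely, or if $s=1$. The lower bounds hold even when all features are observed, and the upper bounds use exhaustive search. For the unpenalized hinge loss and $s\ge3$, no fixed number of returns per feature restores the exponent $1/2$.
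\end{abstract}

\section{Introduction}\label{sec_intro}

A sparse online learner predicts with a small set of features and revises that set as samples arrive. Methods such as truncated gradient \citep{langford2009}, forward-backward splitting \citep{duchi2009} and regularized dual averaging \citep{xiao2010} place no limit on these revisions, so a feature may enter and leave the model many times. \citet{ma2016} propose to stop this oscillation by \textit{purging}. A feature that is truncated too often, as judged by stability selection \citep{meinshausen2010}, leaves the active set and never returns. Their analysis asserts that purging preserves the $O(\sqrt T)$ regret of truncated gradient. In this paper we ask what regret is compatible with permanent purging, whatever rule decides the purges.

Other online methods also discard features. \citet{fan2018} fix the support after a burn-in period, under a minimum signal strength condition. \citet{liang2021} add a screening rule to online algorithms and note that it need not be safe for the population objective. Sparse online regression is well understood under conditions on the design \citep{steinhardt2014,yang2026}, and regret lower bounds are known when only a few attributes of each sample can be read \citep{cao2026}. Our learner reads every attribute and stores every sample, which isolates the cost of permanence.

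A second line of work limits how often a learner changes its mind. For prediction with experts, \citet{altschuler2018} give tight bounds under a switching budget, and \citet{asi2026} show that polylogarithmically many distinct experts suffice for nearly optimal regret against an oblivious adversary. \citet{farias2011} study Bayesian bandits in which an abandoned arm cannot be resumed. For stochastic bandits, $O(\log\log T)$ switches suffice for nearly optimal regret \citep{cesa2013}. With a bounded number of batches \citep{perchet2016,gao2019} or switches \citep{simchi2019}, the regret has exponents of the form $1/(2-2^{-n})$ and $1/n$. These last three papers are the closest to ours in technique. We borrow their time grids and their use of hypotheses separated at several scales, and \citet{simchi2019} also obtain a floor function in the exponent. Their lower bounds do not apply here, because our learner has full information and may change its weights and active set in every round. Indeed, permanent purging leaves the regret exponent unchanged when the comparator is a single feature (Corollary~\ref{cor_free}).

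We prove three results, all for i.i.d.\ samples with bounded features and a bounded $s$-sparse comparator. First, the regret bound of \citet{ma2016} fails: with constant gravity, their algorithm can have linear regret (Proposition~\ref{prop_example}). Second, for $2\le s\le k$ and large enough dimension, we find the minimax regret exponent with $k$ active features, for the hinge loss and for well-specified logistic regression (Theorem~\ref{thm_main}). In both cases the exponent is that of a learner that selects its model only $\lfloor (k-1)/(s-1)\rfloor+1$ times. The main work is to construct problems in which each gain in accuracy requires $s-1$ more features, while every feature used earlier may still turn out to be necessary. For the hinge loss we use a covering problem. For the logistic loss we use linear dependencies among product tensors, together with the splitting theorem of \citet{lovitz2023}. Third, for the unpenalized hinge loss, $s\ge3$ and large enough dimension, the exponent stays above $1/2$ when each feature may return a fixed number of times (Theorem~\ref{thm_lives}).

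Section~\ref{sec_model} defines the model and gives the example. Section~\ref{sec_alg} describes a learner that attains the optimal exponents. Section~\ref{sec_prop} contains the regret bounds. Section~\ref{sec_remarks} discusses readmission and the scope of the results, and Section~\ref{sec_conc} concludes. The longer proofs are in the appendices.

\section{Permanent Purging for Sparse Learning}\label{sec_model}

Samples $z_t=(\x_t,y_t)$, $t=1,\dots,T$, are drawn independently from a distribution $P$ on $[-1,1]^p\times\{-1,1\}$. The loss $L(\w,z)$ is the hinge loss $(1-y\,\w^\top\x)_+$ or the logistic loss $\log(1+e^{-y\,\w^\top\x})$. For a regularization parameter $g\ge0$, let
\[
F(\w)=\E L(\w,z)+g\|\w\|_1,\qquad
\mathcal W=\{\w\in\R^p:\|\w\|_0\le s,\ \|\w\|_\infty\le1\}.
\]
Let $\w^*$ minimize $F$ over $\mathcal W$, and let $\Ex(\w)=F(\w)-F(\w^*)$ be the excess risk. We write $[n]=\{1,\dots,n\}$, and $C_s$ denotes a constant that depends only on $s$ and may change from line to line.

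Before seeing $z_t$, the learner chooses an \textit{active set} $\Omega_t\subseteq[p]$ and a vector $\w_t\in\R^p$ with $\supp(\w_t)\subseteq\Omega_t$. It knows $T$ and may use all earlier samples, randomization and unlimited computation. Its expected regret is
\[
\E\sum_{t=1}^T\Big[L(\w_t,z_t)+g\|\w_t\|_1-L(\w^*,z_t)-g\|\w^*\|_1\Big]=\E\sum_{t=1}^T\Ex(\w_t).
\]

\begin{defn}[permanent purging]\label{def_purge}
Put $\Omega_0=\emptyset$, and say that feature $j$ \emph{enters} in round $t$ if $j\in\Omega_t\setminus\Omega_{t-1}$. A learner \emph{purges permanently} if every feature enters at most once. It is \emph{shrinking} if $\Omega_1\supseteq\Omega_2\supseteq\cdots$. It has \emph{budget $k$ from round $\tau$} if $|\Omega_t|\le k$ for all $t\ge\tau$. Each property is required on every input.
\end{defn}

Every shrinking learner purges permanently. The larger class also contains learners that delay the admission of a feature until it is needed. The parameter $\tau$ allows a warm-up period in which the active set may be large.

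The algorithm of \citet{ma2016} is shrinking. Each of $M$ threads starts at zero and runs bursts of $K$ subgradient steps with learning rate $\eta$. After a burst, weight $j$ is soft-thresholded by a base gravity $g_0$ times the number of samples in the burst with $x_j\ne0$. After every stage of $n_K$ bursts, the threads pool the bursts in which feature $j$ appeared. The feature is purged if its weight was nonzero after less than a fraction $\pi_0$ of them. Their analysis leaves out the adaptation of the gravity, and so we take $g_0=\eta g$. Their Corollary~1 asserts regret $O(\sqrt T)$ for $\eta=T^{-1/2}$, provided that the weights are bounded and
\begin{equation}\label{eq_side}
q>s,\qquad \frac12+\frac{q^2}{2p(q-s)}<\pi_0<1 .
\end{equation}
Here $q$ is the average number of nonzero weights after a burst, which we read as an expectation.

\begin{prop}\label{prop_example}
Fix $K,n_K,M\ge1$, $\pi_0\in(1/2,1)$ and $0<g\le1/8$, and take the hinge loss with $s=1$. There are a dimension $p$ and a distribution $P$, independent of $T$, such that for all large $T$ the algorithm above, run on independent samples with $\eta=T^{-1/2}$ and $g_0=\eta g$, has bounded weights, satisfies \eqref{eq_side} at every burst, and has expected regret $\Omega(T)$.
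\end{prop}

\begin{proof}
See Appendix~\ref{app_example}.
\end{proof}

In the example a single unlucky stage removes the relevant feature. The proof of Lemma~1 of \citet{ma2016} controls such omissions by the bound of \citet{meinshausen2010}, but that bound concerns false selections. A more cautious test would handle this particular example. The rest of the paper shows how far any repair can go.

\section{Staged Admission for Sparse Learning}\label{sec_alg}

Our learner starts with an empty active set and changes it at a few prescribed times. Let $\nu=1/2$ for the hinge loss and $\nu=1$ for the logistic loss. For $2\le s\le k$ and $i,n\ge1$, define
\begin{equation}\label{eq_alpha}
m=\Big\lfloor\frac{k-1}{s-1}\Big\rfloor,\qquad
b_i=\sum_{l=0}^{i-1}\nu^l,\qquad
\alpha_n=\frac1{b_{n+1}}=
\begin{cases}1/(2-2^{-n}),&\nu=1/2,\\ 1/(n+1),&\nu=1.\end{cases}
\end{equation}
We use repeatedly that $b_{i+1}=1+\nu b_i$ and that
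\begin{equation}\label{eq_m}
m(s-1)+1\le k<(m+1)(s-1)+1 .
\end{equation}

\subsection{Plausible Weight Vectors}

For a set $Z$ of purged features, let $\mathcal W_T(Z)$ consist of the vectors in $\mathcal W$ that vanish on $Z$ and whose entries are multiples of $1/T$. Let $\hat F_t$ be the empirical version of $F$ on the first $t$ samples. The \textit{plausible set} is
\[
\mathcal N_t(Z)=\Big\{\w\in\mathcal W_T(Z):\ \hat F_t(\w)\le\min_{\mathcal W_T(Z)}\hat F_t+2\rho_t\Big\},
\qquad \rho_t=A_s\Big(\frac{\log(pT)}t\Big)^{\nu},
\]
where $A_s$ is the constant of Lemma~\ref{lem_conc}. This set is never empty, and computing it does not require reading purged features.

\subsection{Keeping or Purging the Active Set}

If some plausible vector uses an active feature, the learner adopts it, which takes at most $s-1$ new features. If none does, the whole active set can safely be purged. The last selection needs no such care, since the model is never revised again. Algorithm~\ref{alg_staged} lists the steps.

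\begin{algorithm}[ht]
\caption{Staged admission with budget $k$.}\label{alg_staged}
\begin{algorithmic}
\STATE {\bfseries Parameters:} $n=m+1$ and $u_i=\lceil T^{\alpha_nb_i}\rceil$ for $i=1,\dots,n+1$.
\STATE {\bfseries Initialization:} $\w=\mathbf 0$, $\Omega=Z=\emptyset$.
\FOR{$i=1$ {\bfseries to} $n$}
\STATE Use $(\w,\Omega)$ until the end of round $u_i$.
\IF{$i<n$ and some $\mathbf v\in\mathcal N_{u_i}(Z)$ has $\supp(\mathbf v)\cap\Omega\ne\emptyset$}
\STATE $\w\leftarrow\mathbf v$, \ $\Omega\leftarrow\Omega\cup\supp(\mathbf v)$.
\ELSE
\STATE Take any $\mathbf v\in\mathcal N_{u_i}(Z)$.
\STATE $\w\leftarrow\mathbf v$, \ $Z\leftarrow Z\cup(\Omega\setminus\supp(\mathbf v))$, \ $\Omega\leftarrow\supp(\mathbf v)$.
\ENDIF
\ENDFOR
\STATE Use $(\w,\Omega)$ until the end of round $u_{n+1}=T$.
\end{algorithmic}
\end{algorithm}

\section{Properties of Learners with Permanent Purging}\label{sec_prop}

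We work under one of the following two assumptions. In each case $g$ is fixed, and the minimax regret of a class of learners is the infimum over that class of the largest expected regret over admissible distributions.

\begin{assumption}\label{as_hinge}
The loss is the hinge loss and $0\le g\le1/(4s)$. Every distribution on $[-1,1]^p\times\{-1,1\}$ is admissible.
\end{assumption}

\begin{assumption}\label{as_log}
The loss is the logistic loss and $g=0$. A distribution on $[-1,1]^p\times\{-1,1\}$ is admissible if $\Pr(y=1\mid\x)=1/(1+e^{-\x^\top\w^*})$ for some $\w^*\in\mathcal W$.
\end{assumption}

\begin{lemma}\label{lem_conc}
Let $T\ge2$, and obtain $\w^\circ$ by rounding the entries of $\w^*$ toward zero to multiples of $1/T$. Under either assumption there is a constant $A_s$ such that the following holds with probability at least $1-1/T$. For every $t\le T$ and every $Z$ disjoint from $\supp(\w^\circ)$, the set $\mathcal N_t(Z)$ contains $\w^\circ$, and all of its elements have excess risk at most $8\rho_t$.
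\end{lemma}

\begin{proof}
See Appendix~\ref{app_conc}.
\end{proof}

This standard concentration bound is the only statistical input to the upper bounds. For the lower bounds we use families of distributions whose parameter can be learned only one coordinate at a time. We write $\theta_{\le i}=(\theta_1,\dots,\theta_i)$, with $\theta_{\le0}$ empty.

\begin{defn}[ladder]\label{def_ladder}
A \emph{ladder} of depth $n$ with constant $c_0>0$ consists of a finite set of features, a finite set $\Theta$ of sequences $\theta=(\theta_1,\dots,\theta_n)$, and a rule that says which sets of features \emph{fit} each prefix $\theta_{\le i}$, $0\le i\le n$. For all $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_n>0$ there must exist finitely supported admissible distributions $P_\theta$, with excess risks $\Ex_\theta$, such that:
\begin{enumerate}
\item[(L1)] $\KL(P_\theta\|P_{\theta'})\le\varepsilon_i^2$ whenever $1\le i\le n$ and $\theta_{\le i-1}=\theta'_{\le i-1}$;
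\item[(L2)] $\Ex_\theta(\w)\ge0$ for every $\w$, and $\Ex_\theta(\w)\ge c_0\varepsilon_i^{2\nu}$ if $\w$ is supported in a set that does not fit $\theta_{\le i}$.
\end{enumerate}
\end{defn}

Fix integers $0=t_0<t_1\le\dots\le t_n\le t_{n+1}=T$, and call the rounds $t_i<t\le t_{i+1}$ \textit{phase $i$}. A \textit{plan} assigns active sets $\Omega_1^\theta,\dots,\Omega_T^\theta$ to each $\theta\in\Theta$, in such a way that the sets of phase $i$ depend only on $\theta_{\le i}$. The plan \textit{fails} at $(\theta,i)$ if no set $\Omega^\theta_t$ of phase $i$ fits $\theta_{\le i}$.

\begin{lemma}\label{lem_ladder}
Fix a ladder, the times $t_i$, a set $I\subseteq\{0,\dots,n\}$ and a constraint on sequences of active sets. Suppose that every plan obeying the constraint fails at some $(\theta,i)$ with $i\in I$. Then every learner on the ladder's features that obeys the constraint has, for some admissible distribution, expected regret at least
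\[
\frac{c_0}{8|\Theta|^3}\ \min_{i\in I}\ \frac{t_{i+1}-t_i}{\max(t_i,1)^{\nu}} .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app_ladder}.
\end{proof}

Lemma~\ref{lem_ladder} reduces the lower bound to a deterministic game. The adversary wins that game if it can exhaust the budget and then make any purged feature necessary.

\begin{defn}[forcing ladder]
A ladder of depth $m+1$ with feature set $J$ and $\Theta=\Theta_1\times\dots\times\Theta_m\times J$ is \emph{$k$-forcing} if:
\begin{enumerate}
\item[(F1)] there is a rule that chooses $\theta_i$ from $\theta_{\le i-1}$ and a set $B_{i-1}\subseteq J$, for $i=1,\dots,m$, such that $|B_m|>k$ whenever $B_0\subseteq\dots\subseteq B_m$ and each $B_i$ contains a set that fits $\theta_{\le i}$;
\item[(F2)] every set that fits the whole sequence $\theta$ contains the feature $\theta_{m+1}$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem_hinge}
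Let $2\le s\le k$. Under Assumption~\ref{as_hinge} there is a $k$-forcing ladder with $p_0=s\big((k+1)(s-1)\big)^m$ features, $|\Theta|\le p_0^2$ and $c_0=1/(8p_0)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app_hinge}.
\end{proof}

The features of this ladder are binary, and one can think of them as words occurring in several types of document. At each scale, $s-1$ new document types turn out to have biased labels, and the learner needs a word for each. The comparator has one word to spare, so any word at all may belong to it.

\begin{lemma}\label{lem_log}
Let $2\le s\le k$. Under Assumption~\ref{as_log} there is a $k$-forcing ladder with $p_0=s^{2^m}$ features, for which $|\Theta|$ and $c_0$ depend only on $k$ and $s$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app_log}.
\end{proof}

The logistic loss needs a different construction. In a well-specified model a spare word changes the label probabilities wherever it occurs, and so it would be detected early. We instead arrange that every feature belongs to an $s$-sparse representation of the predictor learned so far.

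\begin{thm}\label{thm_main}
Let Assumption~\ref{as_hinge} or \ref{as_log} hold, let $2\le s\le k$, and let $p_0$ be as in Lemma~\ref{lem_hinge} or \ref{lem_log}, respectively. There is $c=c(k,s)>0$ such that the following holds for all $p\ge p_0$, $T\ge2(m+1)$ and integers $1\le\tau\le T/2$. The minimax regret of learners with budget $k$ from round $\tau$ lies between $c\,\Delta$ and $C_s\,m\log^2(pT)\,\Delta$, where
\begin{enumerate}
\item[(a)] $\Delta=\min\{T^{\alpha_{m+1}},\,T\tau^{-\nu}\}$ for learners that purge permanently;
\item[(b)] $\Delta=T\tau^{-\nu}$ for shrinking learners.
\end{enumerate}
Under Assumption~\ref{as_hinge} one may take $c=2^{-8}p_0^{-9}$.
\end{thm}

\begin{proof}
See Appendix~\ref{app_main}.
\end{proof}

Part (a) is the main result. With $\tau=1$ and $m=1,2,3,\dots$, the exponents are $4/7,8/15,16/31,\dots$ for the hinge loss and $1/3,1/4,1/5,\dots$ for the logistic loss. Each step down takes exactly $s-1$ more active features. A warm-up helps only if it is long: for the hinge loss with $k=s$, the exponent remains $4/7$ for all $\tau\le T^{6/7}$. Part (b) is a simple testing bound, included because it covers every variant of the algorithm of \citet{ma2016} that only removes features and meets the budget. For fixed $k$ and $s$, such a learner can guarantee $O(\sqrt T)$ hinge regret only if $\tau=\Omega(T)$. In all the hard instances, $\w^*$ minimizes $F$ over the whole of $\R^p$.

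\begin{cor}\label{cor_budget}
Let Assumption~\ref{as_hinge} hold, fix $s\ge2$, and take $p=T$ and $\tau=1$. As $T\to\infty$, the smallest budget $k\ge s$ with which permanent purging allows minimax regret at most $\sqrt T\log^3T$ is $(s-1+o(1))\log_2\log T$.
\end{cor}

\begin{proof}
We have $2^{-m-3}\le\alpha_{m+1}-1/2\le2^{-m-2}$. If $m=\lceil\log_2\log T\rceil$, then $T^{\alpha_{m+1}}\le e^{1/4}\sqrt T$ and the upper bound of Theorem~\ref{thm_main} suffices. If $m\le(1-\delta)\log_2\log T$ for a fixed $\delta>0$, then $\log p_0=O((\log\log T)^2)$, so $p_0\le T$ for large $T$. The lower bound is then at least $2^{-8}p_0^{-9}\exp((\log T)^\delta/8)\sqrt T$, which exceeds $\sqrt T\log^3T$. Now use \eqref{eq_m}.
\end{proof}

The next corollary, a consequence of Lemma~\ref{lem_conc}, shows that the larger exponents require both permanence and $s\ge2$.

\begin{cor}\label{cor_free}
Under either assumption and for $T\ge2$, regret $C_sT^{1-\nu}\log^2(pT)$ is attainable with budget $s$ from round $1$ if features may return freely. For $s=1$ it is attainable with permanent purging.
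\end{cor}

\begin{proof}
For the first claim, take $\w_1=\mathbf 0$, $\w_{t+1}\in\mathcal N_t(\emptyset)$ and $\Omega_t=\supp(\w_t)$. For the second, apply the update of Algorithm~\ref{alg_staged} after every round, omitting the test $i<n$. Since $s=1$, the active set has at most one element. On the event of Lemma~\ref{lem_conc}, induction shows that $\w^\circ$ stays plausible, so its feature is never purged. As $\Ex\le3s$ on $\mathcal W$, the regret in both cases is at most $6s+8\sum_{t<T}\rho_t$.
\end{proof}

Each selection in Algorithm~\ref{alg_staged} searches over at most $(3pT)^s$ vectors. The running time is therefore polynomial for fixed $s$, but we make no claim of efficiency when $s$ grows.

\section{Practical Remarks}\label{sec_remarks}

A natural compromise between stability and regret is to let each purged feature return a few times. This can lower the exponent, but for $s\ge3$ it cannot bring the exponent down to $1/2$.

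\begin{thm}\label{thm_lives}
Let Assumption~\ref{as_hinge} hold with $g=0$, and fix integers $3\le s\le k$ and $r\ge1$. Put
\[
n_-=r\lfloor k/s\rfloor,\qquad n_+=r\big\lceil2k\,r^{1/(s-2)}\big\rceil .
\]
Consider learners with budget $k$ from round $1$ for which every feature enters at most $r$ times. There are constants $c,C>0$, depending only on $k$, $s$ and $r$, such that for all sufficiently large $p$ and $T$ their minimax regret lies between
\[
c\,T^{1/(2-2^{-n_+})}\qquad\text{and}\qquad C\sqrt{\log(pT)}\;T^{1/(2-2^{-n_-})}.
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app_lives}.
\end{proof}

The two exponents do not match. They do show that, in this setting, any learner with a fixed budget and regret $T^{1/2+o(1)}$ must on some inputs let a feature enter and leave an unbounded number of times. The oscillation that purging was designed to remove is thus necessary for optimal regret.

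All our lower bounds are worst-case statements, and their constants deteriorate quickly as $k$ grows. In the hinge instances, the distribution of $\x$ does not depend on $T$. The logistic instances have nearly collinear features, so they do not conflict with the guarantees for well-conditioned designs cited in Section~\ref{sec_intro}.

\section{Conclusion}\label{sec_conc}

We have determined the regret exponent of permanent purging on i.i.d.\ data for every sparsity $s\ge2$ and budget $k\ge s$, in high enough dimension, for the hinge loss and for well-specified logistic regression. The exponent is strictly larger than with free readmission, and it is attained by admitting features in stages. We have not determined the sharp dependence on $s$ and $p$, or the exact exponent with $r\ge2$ entries per feature. We also do not know whether a bounded number of returns suffices when $s=2$ or when the loss is logistic.

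\begin{thebibliography}{99}

\bibitem[Altschuler and Talwar(2018)]{altschuler2018}
J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. arXiv:1803.01548, 2018.

\bibitem[Asi et~al.(2026)]{asi2026}
H.~Asi, V.~Feldman, S.~Kale, T.~Koren, M.~Singhal, and K.~Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

\bibitem[Cao et~al.(2026)]{cao2026}
X.~Cao, J.~Li, L.~Liang, M.~Xu, and X.~Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.

\bibitem[Cesa-Bianchi et~al.(2013)]{cesa2013}
N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir. Online learning with switching costs and other adaptive adversaries. arXiv:1302.4387, 2013.

\bibitem[Duchi and Singer(2009)]{duchi2009}
J.~Duchi and Y.~Singer. Efficient online and batch learning using forward backward splitting. \emph{Journal of Machine Learning Research}, 10, 2009.

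\bibitem[Fan et~al.(2018)]{fan2018}
J.~Fan, W.~Gong, C.~J. Li, and Q.~Sun. Statistical sparse online regression: A diffusion approximation perspective. In \emph{AISTATS}, 2018.

\bibitem[Farias and Madan(2011)]{farias2011}
V.~F. Farias and R.~Madan. The irrevocable multiarmed bandit problem. \emph{Operations Research}, 59(2), 2011.

\bibitem[Gao et~al.(2019)]{gao2019}
Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou. Batched multi-armed bandits problem. In \emph{NeurIPS}, 2019.

\bibitem[Langford et~al.(2009)]{langford2009}
J.~Langford, L.~Li, and T.~Zhang. Sparse online learning via truncated gradient. \emph{Journal of Machine Learning Research}, 10, 2009.

\bibitem[Liang and Poon(2021)]{liang2021}
J.~Liang and C.~Poon. Variable screening for sparse online regression. arXiv:2101.06982, 2021.

\bibitem[Lovitz and Petrov(2023)]{lovitz2023}
B.~Lovitz and F.~Petrov. A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum of Mathematics, Sigma}, 11, 2023. arXiv:2103.15633.

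\bibitem[Ma and Zheng(2016)]{ma2016}
Y.~Ma and T.~Zheng. Stabilized sparse online learning for sparse data. arXiv:1604.06498, 2016.

\bibitem[Meinshausen and B\"uhlmann(2010)]{meinshausen2010}
N.~Meinshausen and P.~B\"uhlmann. Stability selection. \emph{Journal of the Royal Statistical Society, Series B}, 72(4), 2010.

\bibitem[Perchet et~al.(2016)]{perchet2016}
V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44(2), 2016.

\bibitem[Simchi-Levi and Xu(2019)]{simchi2019}
D.~Simchi-Levi and Y.~Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

\bibitem[Steinhardt et~al.(2014)]{steinhardt2014}
J.~Steinhardt, S.~Wager, and P.~Liang. The statistics of streaming sparse regression. arXiv:1412.4182, 2014.

\bibitem[Xiao(2010)]{xiao2010}
L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{Journal of Machine Learning Research}, 11, 2010.

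\bibitem[Yang and Sun(2026)]{yang2026}
S.~Yang and Q.~Sun. Online generalized sparse regression: How does overparametrization help? arXiv:2608.17466, 2026.

\end{thebibliography}

\begin{appendices}

\section{Proof of Proposition~\ref{prop_example}}\label{app_example}

\begin{proof}
Let $a=g^{MKn_K}$, $D=\lceil2/a\rceil$ and $p>(D+1)/(\pi_0-1/2)$. Set $y=1$ and $x_2=\dots=x_{D+1}=2g$. Let $x_1=g$ with probability $g$ and $x_1=1$ otherwise. The remaining features are zero.

Write $u=w_2+\dots+w_{D+1}$. Using $(v)_+\ge gv$ when $x_1=1$ and $(v)_+\ge v$ when $x_1=g$, we get
\begin{align*}
F(\w)&\ge(1-g)g(1-w_1-2gu)+g(1-gw_1-2gu)+g|w_1|+g|u|\\
&=g(2-g)+g(|w_1|-w_1)+g\big(|u|-2g(2-g)u\big)\ \ge\ g(2-g).
\end{align*}
The first basis vector attains this value. It is therefore a global minimizer, and $F(\w^*)\le1/4$. If $w_1=0$, then $F(\w)\ge(1-2gu)_++g|u|\ge1/2$.

With probability $a$, every sample of the first stage has $x_1=g$ on every thread. For large $T$ all margins in that stage are below $1$. On this event, each burst adds $K\eta g$ to $w_1$ and the truncation removes the same amount, so feature $1$ is purged. The expected regret is thus at least $a(T-Kn_K)/4$, on each thread and for their average.\footnote{\citet{ma2016} charge the penalty $K$-fold in every $K$th round, and they index the iterate after the update. In this example the weights move by $O(\eta)$ per round, apart from at most $D+1$ purges, so these conventions change the regret by $O(\sqrt T)$.}

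It remains to check the side conditions. The weights are nonnegative and increase only when the margin is at most $1$, so they never exceed $1/g+1$. On the event above, the weights $w_2,\dots,w_{D+1}$ of a thread are equal. For large $T$, a burst that starts with this common value at most $1/(4gD)$ has all margins below $1$ and raises the value by $K\eta g$. Any other burst lowers it by at most $K\eta g<1/(4gD)$. Hence these $D$ weights are positive after every burst, and $2\le aD\le q\le D+1$. It follows that $q^2/(2p(q-1))\le(D+1)/p<\pi_0-1/2$.
\end{proof}

\section{Proof of Lemma~\ref{lem_conc}}\label{app_conc}

\begin{proof}
For $\w\in\mathcal W$ let $D_{\w}(z)=L(\w,z)+g\|\w\|_1-L(\w^*,z)-g\|\w^*\|_1$, and let $\hat D_t(\w)$ be its average over the first $t$ samples. Then $\E D_{\w}=\Ex(\w)\ge0$ and $|D_{\w}|\le(1+g)\|\w-\w^*\|_1\le3s$. In particular, $|D_{\w^\circ}|\le2s/T$.

Put $\lambda=\log(2T^2(3pT)^s)$, and fix $t$ and $\w$. Under Assumption~\ref{as_hinge}, Hoeffding's inequality gives $|\hat D_t(\w)-\Ex(\w)|\le6s\sqrt{\lambda/(2t)}$ with probability at least $1-2e^{-\lambda}$. Under Assumption~\ref{as_log}, the conditional risk given $\x$ is minimized at the prediction $\x^\top\w^*$, and its second derivative on $[-s,s]$ is at least $e^{-s}/4$. Therefore
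\[
\E D_{\w}^2\le\E\big(\x^\top(\w-\w^*)\big)^2\le8e^s\Ex(\w).
\]
By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
\[
|\hat D_t(\w)-\Ex(\w)|\le\sqrt{\frac{16e^s\Ex(\w)\lambda}t}+\frac{4s\lambda}t\le\frac{\Ex(\w)}2+\frac{(8e^s+4s)\lambda}t .
\]
Since $|\mathcal W_T(\emptyset)|\le(3pT)^s$, a union bound shows that for $A_s$ large enough, with probability at least $1-1/T$,
\[
|\hat D_t(\w)-\Ex(\w)|\le\Ex(\w)/2+\rho_t\quad\text{for all }t\le T\text{ and }\w\in\mathcal W_T(\emptyset).
\]
We may also assume $\rho_t\ge2s/T$. On this event $\hat D_t(\w)\ge-\rho_t$ for all $\w\in\mathcal W_T(\emptyset)$, while $\hat D_t(\w^\circ)\le\rho_t$. If $Z$ avoids $\supp(\w^\circ)$, it follows that $\w^\circ\in\mathcal N_t(Z)$. Every $\w\in\mathcal N_t(Z)$ then has $\hat D_t(\w)\le3\rho_t$, and hence $\Ex(\w)\le8\rho_t$.
\end{proof}

\section{Proof of Lemma~\ref{lem_ladder}}\label{app_ladder}

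\begin{proof}
Take $\varepsilon_i=1/(2|\Theta|\sqrt{t_i})$ for $1\le i\le n$, and list $\Theta$ in lexicographic order. Suppose that consecutive elements $\theta,\theta'$ first differ in coordinate $i$. By (L1) and Pinsker's inequality, the laws of their first $t_i$ samples have total variation distance at most $\sqrt{t_i\varepsilon_i^2/2}\le1/(2|\Theta|)$. Generate one sample sequence for each element of the list in turn, coupling its first $t_i$ samples maximally with those of its predecessor. With probability at least $1/2$, all these couplings succeed.

Run the learner on every sequence with the same internal randomness. The elements of $\Theta$ with a given prefix $\theta_{\le i}$ form an interval of the list, and consecutive elements of that interval first differ in a coordinate at least $i+1$. When the couplings succeed, their sequences therefore agree up to round $t_{i+1}$. The learner's active sets then form a plan that obeys the constraint, and this plan fails at some $(\theta,i)$ with $i\in I$. By (L2), on this event
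\[
\sum_{\theta\in\Theta}\sum_{t=1}^T\Ex_\theta(\w_t^\theta)\ge c_0\min_{i\in I}(t_{i+1}-t_i)\varepsilon_i^{2\nu},
\]
and the left side is always nonnegative. Take expectations, divide by $|\Theta|$, and use $\varepsilon_i^{2\nu}\ge\max(t_i,1)^{-\nu}/(4|\Theta|^2)$.
\end{proof}

\section{Proof of Lemma~\ref{lem_hinge}}\label{app_hinge}

A \textit{cell} is a set $S$ of features together with a bias $\beta\in[0,1]$. A sample from the cell has $\x=\mathbf 1_S$ and $\E y=\beta$. Writing $\w(S)=\sum_{j\in S}w_j$, the hinge risk on the cell is $H_\beta(\w(S))$, where
\[
H_\beta(u)=\tfrac{1+\beta}2(1-u)_++\tfrac{1-\beta}2(1+u)_+ .
\]
We have $H_\beta(u)\ge1-\beta u$, with equality on $[-1,1]$. The minimum of $H_\beta$ is $1-\beta$. It is attained at $u=1$, on all of $[-1,1]$ if $\beta=0$, and on $[1,\infty)$ if $\beta=1$. For $\beta,\beta'\in[0,\varepsilon/2]$ with $\varepsilon\le1$, bounding the divergence between the two label distributions by the $\chi^2$ divergence gives
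\begin{equation}\label{eq_kl}
\KL\le\frac{(\beta-\beta')^2}{1-\beta'^2}\le\varepsilon^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem_hinge}]
\textit{Construction.} Let $\mathcal A$ be an alphabet made of $k+1$ disjoint blocks of $s-1$ symbols each. The features are the strings $j=(j_0,j_1,\dots,j_m)\in J=[s]\times\mathcal A^m$, and $\Theta=[k+1]^m\times J$. Thus $|J|=p_0$ and $|\Theta|\le p_0^2$. There are three kinds of cell.
\begin{itemize}
\item Level $0$ has the cells $\{j:j_0=a\}$ for $a\in[s]$. All of them are \textit{marked}.
\item Level $i\in[m]$ has the cells $\{j:j_i=a\}$ for $a\in\mathcal A$. Those with $a$ in block $\theta_i$ are marked.
\item Level $m+1$ has the singletons. Only $\{\theta_{m+1}\}$ is marked.
\end{itemize}
Marked cells have bias $1$ at level $0$ and bias $\varepsilon_i/2$ at level $i\ge1$. Unmarked cells have bias $0$. Under $P_\theta$, each cell of level $0$ is sampled with probability $1/(2s)$, and each of the other $N=m|\mathcal A|+p_0\le2p_0$ cells with probability $1/(2N)$. A set fits $\theta_{\le i}$ if it meets every marked cell of level $i$. Property (F2) is immediate, and (L1) follows from \eqref{eq_kl}.

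\textit{Property (L2).} We choose $s$ features, the first being $j^*=\theta_{m+1}$, by specifying the other $s-1$ coordinate by coordinate. In coordinate $0$, give them the $s-1$ symbols other than $j^*_0$. In coordinate $i\in[m]$, if $j_i^*$ lies outside block $\theta_i$, give them the symbols of that block. Otherwise give them the other $s-2$ symbols of the block and one symbol outside it. The resulting set meets every marked cell exactly once and every unmarked cell at most once. Its indicator $\w_\theta\in\mathcal W$ therefore minimizes the risk on every cell.

The cells of level $0$ partition $J$, so we may distribute the penalty among them. Since $g\le1/(4s)$, such a cell $S$ contributes
\[
\frac1{2s}(1-\w(S))_++g\sum_{j\in S}|w_j|\ge g
\]
to $F(\w)$, with equality for $\w_\theta$. Hence $\w_\theta$ minimizes $F$ globally, and $\Ex_\theta$ is a sum of nonnegative terms, one for each cell. If $\w$ vanishes on a marked cell, the corresponding term is $1/(2s)-g\ge1/(4s)$ at level $0$, and $\varepsilon_i/(4N)$ at level $i\ge1$. This proves (L2) with $c_0=1/(8p_0)$.

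\textit{Property (F1).} A set that fits $\theta_{\le0}$ has at least $s$ elements. If $|B_{i-1}|>k$, any choice of $\theta_i$ will do. Otherwise some block contains none of the symbols $j_i$ with $j\in B_{i-1}$, and we take that block as $\theta_i$. Its $s-1$ cells are disjoint from one another and from $B_{i-1}$, so $|B_i|\ge|B_{i-1}|+s-1$. Thus either some $B_i$ with $i<m$ already has more than $k$ elements, or $|B_m|\ge s+m(s-1)>k$ by \eqref{eq_m}.
\end{proof}

\section{Proof of Lemma~\ref{lem_log}}\label{app_log}

A finite multiset of nonzero vectors is \textit{connected} if it cannot be divided into two nonempty parts whose spans intersect only in zero. Every finite multiset of nonzero vectors can be partitioned into connected parts whose spans form a direct sum. We use the following result.

\medskip\noindent\textbf{Splitting theorem} \citep[Theorem~4 of the arXiv version]{lovitz2023}\textbf{.}
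\textit{Let $E$ be a connected multiset of at least two nonzero product tensors in a tensor product of at least two vector spaces. Let $d_\sigma$ be the dimension of the span of their factors in position $\sigma$. Then $\dim\operatorname{span}E\ge1+\sum_\sigma(d_\sigma-1)$.}

\begin{proof}[Proof of Lemma~\ref{lem_log}]
\textit{Construction.} Let $v_1,\dots,v_{s-1}$ be the standard basis of $\R^{s-1}$, and let $v_s=-(v_1+\dots+v_{s-1})$. Any $s-1$ of these vectors are independent. Let $\chi$ be the linear functional that sums the coordinates. Then $|\chi(v_a)|\ge1$ for all $a$, and $\sum_a\chi(v_a)=0$.

Put $\Sigma=\{-1,1\}^m$. The features are the points $j=(j_\sigma)_{\sigma\in\Sigma}$ of the grid $J=[s]^\Sigma$, and $\Theta=\Sigma\times J$. Define linear maps on $\R^J$ by
\[
V(\w)=\sum_{j\in J}w_j\bigotimes_{\sigma\in\Sigma}v_{j_\sigma},\qquad
\Lambda_\sigma(\w)=\sum_{j\in J}w_j\prod_{\sigma'\ne\sigma}\chi(v_{j_{\sigma'}}),
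\]
\[
\psi_0=\sum_{\sigma\in\Sigma}\Lambda_\sigma,\qquad\psi_i=\sum_{\sigma\in\Sigma}\sigma_i\Lambda_\sigma\quad(i\in[m]).
\]
For $\theta=(\sigma,j)$, consider the grid line through $j$ in direction $\sigma$, that is, the $s$ features that agree with $j$ outside position $\sigma$. Let $\w_\theta$ be its indicator divided by $s\prod_{\sigma'\ne\sigma}\chi(v_{j_{\sigma'}})$. Then $\w_\theta\in\mathcal W$ and $\|\w_\theta\|_1\le1$. Summing along the line gives $V(\w_\theta)=0$, $\Lambda_\sigma(\w_\theta)=1$, and $\Lambda_{\sigma'}(\w_\theta)=0$ for $\sigma'\ne\sigma$. Hence
\begin{equation}\label{eq_psi}
V(\w_\theta)=0,\qquad\psi_0(\w_\theta)=1,\qquad\psi_i(\w_\theta)=\theta_i\quad(i\in[m]).
\end{equation}

We call the following linear functionals \textit{tests}: at level $0$, the coordinates of $V$ and $\psi_0$; at level $i\in[m]$, the functional $\psi_i$; at level $m+1$, the coordinates $\w\mapsto w_j$. Let $N$ be the number of tests, and let $G\ge1$ bound the absolute values of their coefficients. Under $P_\theta$, choose a test uniformly. If it has level $l$, let $\x$ be its coefficient vector times $\varepsilon_l/G$. Draw $y$ from the logistic model with parameter $\w_\theta$. A set \textit{fits} $\theta_{\le i}$ if it supports a vector that agrees with $\w_\theta$ on all tests of level at most $i$. By \eqref{eq_psi} this depends only on $\theta_{\le i}$. A set that fits all of $\theta$ supports $\w_\theta$ itself, which gives (F2).

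\textit{Properties (L1) and (L2).} Let $\operatorname{kl}(u,u')$ be the divergence between the label distributions with logits $u$ and $u'$. The second derivative of $\log(1+e^u)$ is at most $1/4$ everywhere and at least $1/10$ on $[-2,2]$. Together with convexity, this gives
\[
\tfrac1{20}\min\{1,(u-u')^2\}\le\operatorname{kl}(u,u')\le\tfrac18(u-u')^2\qquad\text{for }|u|\le1,\ u'\in\R .
\]
On a test of level $l$, the true logit lies in $[-\varepsilon_l,\varepsilon_l]$. If $\theta_{\le i-1}=\theta'_{\le i-1}$, the two logits agree below level $i$ and differ by at most $2\varepsilon_i$ elsewhere. This proves (L1).

Next, $\Ex_\theta(\w)=\E\operatorname{kl}(\x^\top\w_\theta,\x^\top\w)\ge0$. Suppose that $B$ does not fit $\theta_{\le i}$. The values of the tests of level at most $i$, taken over vectors supported in $B$, form a linear subspace that misses the values at $\w_\theta$. The sup-norm distance between the two is positive. There are finitely many triples $(B,\theta,i)$, so this distance is at least some $\gamma\in(0,1]$ that depends only on $m$ and $s$. Every $\w$ supported in $B$ thus has logit error at least $\gamma\varepsilon_i/G$ on some test. This proves (L2) with $c_0=\gamma^2/(20NG^2)$.

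\textit{A support bound.} For $B\subseteq J$, let $\mathcal C(B)$ be the space of vectors $\w$ supported in $B$ with $V(\w)=0$. Let $\ell(B)$ be the dimension of its image under $(\Lambda_\sigma)_{\sigma\in\Sigma}$. We claim that
\begin{equation}\label{eq_support}
\ell(B)\ge1\quad\Longrightarrow\quad|B|\ge\ell(B)(s-1)+1 .
\end{equation}
Partition the tensors $\bigotimes_\sigma v_{j_\sigma}$, $j\in B$, into connected parts whose spans form a direct sum. Then $\mathcal C(B)$ is the direct sum of the spaces of the parts, so $\ell(B)$ is at most the sum of their values of $\ell$. It therefore suffices to prove \eqref{eq_support} when the tensors are connected. There are at least two of them, because $\mathcal C(B)\ne\{0\}$.

Suppose that $j_\sigma$ omits some value of $[s]$ as $j$ ranges over $B$. Then there is a linear functional equal to $1$ on all the vectors $v_{j_\sigma}$, $j\in B$. For $\w$ supported in $B$, applying this functional to $V(\w)$ in position $\sigma$, and $\chi$ in every other position, gives $\Lambda_\sigma(\w)$. So $\Lambda_\sigma$ vanishes on $\mathcal C(B)$.

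At least $\ell(B)$ of the functionals $\Lambda_\sigma$ do not vanish on $\mathcal C(B)$. For each of these, $j_\sigma$ takes all $s$ values, and so $d_\sigma=s-1$. By the splitting theorem, the tensors have rank at least $1+\ell(B)(s-2)$. Their space of linear dependencies is $\mathcal C(B)$, which has dimension at least $\ell(B)$. Adding rank and nullity proves \eqref{eq_support}.

\textit{Property (F1).} For $0\le i\le m$, let $U_i(B)\subseteq\R^{i+1}$ be the image of $\mathcal C(B)$ under $(\psi_0,\dots,\psi_i)$. Then $B$ contains a set that fits $\theta_{\le i}$ exactly when $(1,\theta_1,\dots,\theta_i)\in U_i(B)$. Choose the sign $\theta_i$ so that this vector lies outside $U_i(B_{i-1})$ if possible, and arbitrarily otherwise.

We show by induction that $U_i(B_i)=\R^{i+1}$. This holds for $i=0$ because $1\in U_0(B_0)$. By the induction hypothesis, $U_i(B_{i-1})$ projects onto the first $i$ coordinates, so its dimension is at least $i$. If it contains the vectors for both signs, it contains the last basis vector and equals $\R^{i+1}$. Otherwise $U_i(B_i)$ is strictly larger than $U_i(B_{i-1})$, and so equals $\R^{i+1}$.

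The $\psi_i$ are linear combinations of the $\Lambda_\sigma$, so $\ell(B_m)\ge m+1$. Now \eqref{eq_support} and \eqref{eq_m} give $|B_m|>k$.
\end{proof}

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

\begin{proof}
\textit{Upper bounds.} Consider Algorithm~\ref{alg_staged}, with $n=m+1$. Features that leave $\Omega$ join $Z$ and never return. After selection $i\le m$ we have $|\Omega|\le1+i(s-1)\le k$, by induction and \eqref{eq_m}. After the last selection, $|\Omega|\le s$.

On the event of Lemma~\ref{lem_conc}, the set $Z$ avoids $\supp(\w^\circ)$ at the start of every selection. Indeed, if this holds at selection $i<n$, then $\w^\circ$ is plausible, and the second branch is taken only if $\supp(\w^\circ)$ avoids $\Omega$. The vector chosen at selection $i$ therefore has excess risk at most $8\rho_{u_i}$. Since $\Ex\le3s$ on $\mathcal W$, the expected regret is at most
\begin{equation}\label{eq_upper}
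3s+3su_1+8\sum_{i=1}^nu_{i+1}\rho_{u_i}\le C_s\,n\log^\nu(pT)\,T^{\alpha_n},
\end{equation}
where we used $u_{i+1}u_i^{-\nu}\le2T^{\alpha_n(b_{i+1}-\nu b_i)}=2T^{\alpha_n}$.

For (b) with $\tau=1$, the zero vector has regret at most $3sT$. For $\tau\ge2$, take $\w_1=\mathbf 0$ and $\w_t\in\mathcal N_{t-1}(\emptyset)$ for $2\le t\le\tau$, and keep $\w_\tau$ afterwards. Let all features be active before round $\tau$, and only $\supp(\w_\tau)$ from then on. This learner is shrinking. Since $\sum_{t<\tau}t^{-\nu}\le\tau^{1-\nu}(1+\log T)$, its regret is at most
\[
6s+8\sum_{t<\tau}\rho_t+8T\rho_{\tau-1}\le C_s\log^2(pT)\,T\tau^{-\nu}.
\]
The better of the two learners gives the upper bound in (a).

\textit{Lower bounds.} Take the forcing ladder of Lemma~\ref{lem_hinge} or \ref{lem_log}, which has depth $n=m+1$. If $p>p_0$, set the extra features to zero. Deleting them from the learner's weights and active sets preserves the constraints and does not increase the regret. We may thus assume $p=p_0$.

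For any depth $n$ and any $T\ge2n$, put $Q=(T/(2n))^{\alpha_n}\ge1$ and $t_i=i\lfloor Q^{b_i}\rfloor$ for $1\le i\le n$. Then $t_n\le T/2$. For $0\le i\le n$, phase $i$ has length at least $Q^{b_{i+1}}/2$, and for $i\ge1$ we have $t_i^\nu\le nQ^{\nu b_i}$. Hence
\begin{equation}\label{eq_grid}
\min_{0\le i\le n}\frac{t_{i+1}-t_i}{\max(t_i,1)^\nu}\ge\frac Q{2n}\ge\frac{T^{\alpha_n}}{4n^2}.
\end{equation}
For (a), replace $t_n$ by $\max(t_n,\tau)$. This can only lengthen phase $n-1$. If $t_n$ becomes $\tau$, the ratio for phase $n$ is at least $T\tau^{-\nu}/2$. The minimum in \eqref{eq_grid} is therefore at least $\Delta/(4n^2)$.

We show that every plan that purges permanently and has budget $k$ from round $\tau$ fails somewhere. Let $B_i$ be the union of its active sets up to round $t_{i+1}$, which depends only on $\theta_{\le i}$. Choose $\theta_1,\dots,\theta_m$ in turn by the rule in (F1). If the plan fails in none of the phases $0,\dots,m$, then $|B_m|>k$. Since $t_n\ge\tau$, the active set of round $t_n$ has at most $k$ elements. Some $j\in B_m$ has therefore been purged by then. Set $\theta_{m+1}=j$. By (F2), the plan fails in the last phase. Lemma~\ref{lem_ladder} with $I=\{0,\dots,n\}$ gives (a), with $c=c_0/(32n^2|\Theta|^3)$.

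For (b), take $t_1=\dots=t_n=\tau$ and $I=\{n\}$, and fix any $\theta_{\le m}$. Both ladders have $p_0>k$, so some feature $j$ is inactive in round $\tau$. In a shrinking plan it remains inactive, and the plan fails in the last phase when $\theta_{m+1}=j$. Lemma~\ref{lem_ladder} gives (b) with the same $c$.

Under Assumption~\ref{as_hinge} we have $n\le p_0$, $|\Theta|\le p_0^2$ and $c_0=1/(8p_0)$. Thus $c\ge2^{-8}p_0^{-9}$.
\end{proof}

\section{Proof of Theorem~\ref{thm_lives}}\label{app_lives}

\begin{proof}
\textit{Upper bound.} Let $n=n_-$. Start at zero, and select a vector of $\mathcal N_{u_i}(\emptyset)$ after each round $u_i=\lceil T^{\alpha_nb_i}\rceil$, $i\in[n]$. Divide the selections into $r$ consecutive groups of $\lfloor k/s\rfloor$. Let the active set be the union of the supports selected so far in the current group. It has at most $k$ elements, and a feature enters at most once per group. The bound \eqref{eq_upper} applies.

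\textit{Construction for the lower bound.} Let $d=s-1\ge2$, $h=\lceil2kr^{1/(d-1)}\rceil$ and $n=rh=n_+$. There are $h$ features called \textit{hubs}. For each set of $d$ hubs there is one further feature, called its \textit{tag}. Let $\mathcal T$ be the set of tags. Any remaining features are zero and are deleted as in Appendix~\ref{app_main}. Let $\Theta$ consist of the chains of nonempty sets $\mathcal T\supseteq\theta_1\supseteq\dots\supseteq\theta_n$, and put $\theta_0=\mathcal T$. A set fits $\theta_{\le i}$ if it contains all the hubs of some tag in $\theta_i$.

In the terminology of Appendix~\ref{app_hinge}, $P_\theta$ samples uniformly from the following cells, whose number we denote by $N$.
\begin{itemize}
\item The cell $\mathcal T$, with bias $0$.
\item For each tag $e$ and each of its hubs $a$, the cell $S_{a,e}=\{a\}\cup(\mathcal T\setminus\{e\})$, with bias $1$.
\item For each $0\le i\le n$ and each nonempty $S\subseteq\mathcal T$, a copy of $S$, with bias $\varepsilon_i/2$ if $S=\theta_i$ and bias $0$ otherwise.
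\end{itemize}
Property (L1) follows from \eqref{eq_kl}. The indicator of a tag in $\theta_n$ together with its hubs belongs to $\mathcal W$ and minimizes the risk on every cell. Thus $N\Ex_\theta$ is the sum of the nonnegative excess risks of the cells.

Suppose that $\w$ is supported in a set that does not fit $\theta_{\le i}$. Each tag $e\in\theta_i$ then has a hub $a$ with $w_a=0$. Since $H_0(u)-1\ge(u-1)_+/2$ and $H_1(u)=(1-u)_+$,
\[
w_e=\w(\mathcal T)-\w(S_{a,e})\le(\w(\mathcal T)-1)_++(1-\w(S_{a,e}))_+\le2N\Ex_\theta(\w).
\]
Hence either $\Ex_\theta(\w)\ge1/(4N|\mathcal T|)$, or $\w(\theta_i)\le1/2$. In the second case, the copy of $\theta_i$ with bias $\varepsilon_i/2$ has excess risk at least $\varepsilon_i/4$. This proves (L2) with $c_0=1/(4N|\mathcal T|)$.

\textit{Every plan fails.} Consider a plan with budget $k$ in which every feature enters at most $r$ times. Call a tag \textit{used} once all its hubs have been active in the same round. In the round when a tag becomes used, one of its hubs enters. Each entry of a hub accounts in this way for at most $\binom{k-1}{d-1}$ tags, and there are at most $rh$ such entries. Since $h>k>d$,
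\[
|\mathcal T|=\frac hd\binom{h-1}{d-1}>\frac hd\Big(\frac hk\Big)^{d-1}\binom{k-1}{d-1}\ge\frac{2^{d-1}}d\,rh\binom{k-1}{d-1}\ge rh\binom{k-1}{d-1}.
\]
Some tag is therefore unused at all times. For $i=1,\dots,n$ in turn, let $\theta_i$ be the set of tags unused at the end of round $t_i$. This set is determined by $\theta_{\le i-1}$ and is nonempty, so $\theta\in\Theta$. If the plan does not fail at $(\theta,i)$, then a tag becomes used in phase $i$, and so a hub enters in that phase. This cannot happen in all $n+1=rh+1$ phases. Lemma~\ref{lem_ladder}, applied with the times in \eqref{eq_grid}, gives regret at least $cT^{\alpha_{n_+}}$.
\end{proof}

\end{appendices}

\end{document}
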